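# DECAF: Simulating Gaussian-Noise Training of Embedding Tables in Near-Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressing an embedding table during training changes the gradients, and hence everything learned afterwards. The convergence analysis of CAFE leaves this deviation unbounded. We show that it can be removed when training adds independent Gaussian noise to the update of every parameter, as Langevin dynamics and private SGD do. Our result covers every stable linear optimizer with constant state per parameter. This includes SGD with weight decay and momentum, but not Adam.

We construct a compressed table, DECAF, whose *entire training trajectory* is within total variation distance $\delta$ of the uncompressed one. The network is arbitrary, and the data may react to the model. Memory is governed by the *load* of a time window, which sums over parameters the signal-to-noise ratio of their net change, capped at one. Given a bound $K\ge1$ on the load of every window, DECAF uses $\tilde O(K)$ bits and $\tilde O(1)$ time per entry read or written. We assume ideal hash functions, exact real arithmetic inside an operation, and updates that are polynomially bounded relative to the noise.

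The memory bound is optimal up to polylogarithmic factors on every update trace: any table that handles the trace and its sign flips needs memory proportional to its largest load. In particular, Langevin training with gradient bound $G$, weight decay $\lambda$ and inverse temperature $\beta$ takes $\tilde O(1+\beta G^2/\lambda)$ bits, without convexity. The numbers of parameters and steps enter only through logarithms.

## 1 Introduction

### 1.1 Background and Motivation

A deep learning recommendation model (DLRM) keeps a vector of length $d$ for each of $n$ categorical features, and this table dominates its size. Zhang et al. [1] ask for a replacement that is compact, adaptive and fast. Their method, CAFE, uses a sketch to find hot features, gives them exclusive rows, and hashes the others into shared rows.

The question behind such a design is whether the compressed table trains the same model as the full one. The difficulty is feedback. An error in one lookup changes the next gradient, which changes both the network and the stream seen by the sketch. A non-convex model can amplify that error. Accordingly, the convergence bound in [1, Section 3.5.2] contains the total squared deviation between compressed and uncompressed gradients, and its authors note that they have no bound on it.

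We ask for a strong form of fidelity: nobody who trains or queries the model should be able to tell that the table is compressed. Every statement about loss, AUC or convergence then transfers from the full table. We study this question for training that injects Gaussian noise [2, 3], and determine the memory it requires.

### 1.2 Limitations of Prior Art

**Hash-based methods.** Feature hashing and weight sketches [4, 5, 6] have approximation guarantees for fixed vectors or linear models. These guarantees do not control the trajectory of a general network.

**Adaptive methods.** AdaEmbed [7] and DropBack [8] store selected parameters and use default values for the rest. We give a $T$-step trace on which this strategy must store $\Omega(\sqrt T)$ parameters to be faithful, although polylogarithmically many bits suffice.

**Coding methods.** Channel simulation describes a noisy vector with few bits [9, 10, 11], and can reproduce the noise of each Langevin step exactly [12]. A model can also be stored as a log of short per-step messages [13, 14]. Such a log pays for everything that training ever did. Qiu et al. [14] identify the cost of information that is later forgotten as an open gap in their scheme. On the same trace, a replayable log needs $\Omega(T)$ bits.

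### 1.3 Our Proposed Method

A sketch can output a sample of "vector plus Gaussian noise," because its collisions can serve as the noise. The obstacle is to do this over time. Once a noise value has been read, it is part of the model and must persist. Discarding or recompressing its sketch would visibly change the parameters.

DECAF avoids this by writing the update sequence as a sum of *pulses*. A pulse moves a parameter and later returns the optimizer state exactly to where it would otherwise have been. Its coefficient is known by the time it starts, and only $O(\log T)$ pulses are active at once. We sketch only the noise that lies along the pulses. When a pulse ends, that noise has no remaining effect, so its sketch can be erased. All other noise is regenerated by hashing.

### 1.4 Main Contribution

All results are in the model of Section 2: Gaussian update noise, a stable linear optimizer, ideal hashing, and exact arithmetic within an operation.

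- **Upper bound.** Adaptive training with load at most $K$ and updates at most $U$ times the noise level can be simulated to total variation $\delta$ in $O(K\log^5(ndTU/\delta))$ bits (Theorem 3.4).
- **Lower bound.** For every trace with a window of load $K$, handling all its sign flips takes $K/12-5$ bits (Theorem 3.5). Storing selected parameters or replayable logs can be exponentially worse (Corollary 3.6).
- **Explicit sizes.** We bound the load for Langevin dynamics and for Zipfian features (Corollaries 3.7 and 3.8).
- **Convergence.** For smooth non-convex losses with bounded gradients and $m$ parameters per example, noisy SGD keeps the usual $\tilde O(T^{-1/2})$ rate in $\tilde O(m\sqrt T)$ bits, with no deviation term (Theorem 3.9).

The contribution is theoretical. We report no experiments and do not optimize the logarithmic factors.

## 2 Preliminary

### 2.1 DLRM Training with Noise

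We view the table as $D=nd$ scalar entries. Any other parameters of the model may be included as further entries. Entry $i$ has an optimizer state $z_{t,i}\in\mathbb R^r$, whose first component is the parameter $\theta_{t,i}$. The *uncompressed table* evolves by

$$z_{t,i}=Az_{t-1,i}+b\,(g_{t,i}+\sigma\xi_{t,i}),\qquad t=1,\dots,T. \tag{1}$$

Here $g_t$ is the update, $\sigma>0$, and the $\xi_{t,i}$ are independent standard Gaussians. We assume $b\ne0$ and that the optimizer is *stable*: all eigenvalues of $A$ have modulus at most one. Constants in $O(\cdot)$ may depend on $r$, but not on $A$ or $b$.

Plain SGD has $A=b=1$. Weight decay has $A=\rho\in[0,1)$ and $b=1$. Adding momentum $\gamma\in[0,1]$ gives $A=\begin{pmatrix}\rho&\gamma\\0&\gamma\end{pmatrix}$ and $b=(1,1)^\top$.

A *trainer* is any randomized procedure that interacts with the table. It represents the network, the loss and the data source. In round $t$ it reads any states $z_{t-1,i}$, and then writes the nonzero entries of $g_t$, each once. At the end it may read $z_T$. Its *transcript* consists of its coins and everything it reads and writes.

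For a scalar input sequence $u$, let

$$S_t(u)=\sum_{\tau\le t}A^{t-\tau}b\,u_\tau$$

be the state that it produces. We write $g_i$ for the sequence $(g_{t,i})_t$ and $\mathbf 1_t$ for a standard basis vector. For a window $W=(t_0,t_1]$ of rounds, define

$$V_W=\{(c^\top A^{t_1-t}b)_{t\in W}:c\in\mathbb R^r\},$$

with these sequences extended by zero outside $W$. Let $P_W$ be the orthogonal projection onto $V_W$. Thus $P_Wu$ is the part of the input in $W$ that still affects the state when $W$ ends.

**Definition (load).** The load of $W$ is

$$I(W)=\sum_{i=1}^D\min\Big\{1,\frac{\|P_Wg_i\|^2}{\sigma^2}\Big\}.$$

A run is *$(K,U)$-bounded* if $I(W)\le K$ for every window $W\subseteq(0,T]$, and $|g_{t,i}|\le U\sigma$ for all $t,i$.

For plain SGD,

$$I(W)=\sum_i\min\Big\{1,\frac{(\sum_{t\in W}g_{t,i})^2}{\sigma^2|W|}\Big\}. \tag{2}$$

An entry that moves further than the noise contributes one. An entry that moves a tenth as far contributes one hundredth.

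### 2.2 Embedding Compression

An *$M$-bit table* offers the same reads and writes, but keeps only $M$ bits between operations. It is told the round number, and has read-only access to $A$, $b$, $\sigma$ and the initialization $z_0$.

It may evaluate ideal hash functions, which assign an independent uniform or Gaussian value to each key. Within an operation it may use exact real arithmetic, including rounding, square roots and exponentials. Its scratch space is erased afterwards. The trainer sees neither the memory nor the hash functions.

The *error* of a table for a trainer is the total variation distance between the trainer's transcripts with this table and with (1).

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $D$ | Number of entries | $I(W)$ | Load of window $W$ |
| $T$ | Number of rounds | $K$ | Load budget |
| $(A,b)$ | Optimizer | $U$ | Bound on update size over $\sigma$ |
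| $\sigma$ | Noise level | $M$ | Memory in bits |

## 3 DECAF Design

### 3.1 DECAF Overview

**Rationale:** We need to sample a single noisy vector, to make each sample's effect temporary, and to give the total noise the right law. Sections 3.2, 3.3 and 3.4 handle these tasks in order. Every sketch is written during one window, then *sealed*, and only then read.

### 3.2 The NoiseSketch Algorithm

**Rationale:** NoiseSketch receives a vector $\mu\in\mathbb R^D$ as a stream of increments, and provides access to an approximate sample of $\mathcal N(\mu,\mathrm{Id})$. It is assembled from known parts: Count-Sketch [15], the separation of hot and cold entries [1, 5], rejection sampling with shared randomness [9], and the splitting of a Gaussian into weak pieces [11]. We claim no novelty for this component.

**Data structure:** Given integers $k$ and $\Lambda_0$, put $R=288\Lambda_0^2$ and $Q=18\Lambda_0$. We keep:

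- a Count-Sketch of $\mu$ with $32k$ columns and $\Theta(\Lambda_0)$ rows;
- a search tree holding a vector $x$ with at most $k$ nonzero, or *hot*, entries;
- $\lceil k/\Lambda_0\rceil$ buckets, where bucket $j$ has counters $C_{j,p,q}$ for $p\le R$ and $q\le Q$.

Hashing provides a bucket $h(i)$ for each entry, standard Gaussians $\gamma_{p,q,i}$, and uniform values $\omega_{j,p,q}\in[0,1]$.

**Insertion:** To add $v$ to $\mu_i$, update the Count-Sketch and compute its median estimate $\hat\mu_i$. Set $x_i=\hat\mu_i$ if $|\hat\mu_i|\ge2$, and $x_i=0$ otherwise. A new hot entry is refused if the tree is full. If $x_i$ has changed by $v'$, add $(v-v')\gamma_{p,q,i}/\sqrt R$ to every counter $C_{h(i),p,q}$.

**Query:** For each $p$, let $q(j,p)$ be the first $q$ such that

$$\omega_{j,p,q}\le\min\{1,\exp(C_{j,p,q}-1)\},$$

or $1$ if there is none. The answer for entry $i$ is

$$Z_i=x_i+\frac1{\sqrt R}\sum_{p=1}^R\gamma_{p,\,q(h(i),p),\,i}.$$

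Queries change nothing, so a sealed sketch defines one vector $Z$.

### 3.3 Migration Strategy

**Rationale:** We repeatedly replace old updates by later, more spread-out updates with the same eventual effect. A pulse is the difference between two consecutive replacements.

Pad the state with zero components so that $r\ge2$ is a power of two. This leaves the load unchanged. Let $2^J$ be the least power of two that is at least $\max\{T,r\}$, and put $g_t=0$ for $t>T$.

We arrange time in a tree. Its *leaves* are the single rounds in $(0,2^J]$. Its other nodes are the *blocks* $(q\ell,(q+1)\ell]\subseteq(0,2^J]$, for $\ell=r,2r,\dots,2^J$. The parent $\pi(B)$ of a node is the smallest block strictly containing it. For a block $B$, let $B^+$ be the interval of the same length that follows it.

Let $u$ be supported on a node $B$. If $B$ is a leaf, put $F_Bu=u$. If $B$ is a block, let $F_Bu$ be the input of least Euclidean norm that is supported on $B^+$ and produces the same state as $u$ at the end of $B^+$.

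This input exists by Cayley–Hamilton, since every $A^jb$ lies in the span of $b,\dots,A^{r-1}b$ and $|B^+|\ge r$. As a least-norm solution, it is linear in $u$ and lies in $V_{B^+}$.

For a node $B$ other than the root, the *pulse* of $u$ is

$$\Phi_Bu=F_Bu-F_{\pi(B)}u.$$

It is supported on the *lifetime* of $B$, defined as $[t,t+2r)$ for a leaf $t$, and as $(t_1,t_1+3\ell]$ for a block of length $\ell$ ending at $t_1$.

The range of $\Phi_B$ has dimension at most one for a leaf. For a block it has dimension at most $r$, because $\Phi_Bu$ depends only on $S_{t_1}(u)$. Fix an orthonormal basis of this range, and call its elements the *atoms* of $B$.

### 3.4 Multi-level Noise Embedding

Color each leaf $t$ by $t\bmod 2r$. Using separate colors, color each block $(q\ell,(q+1)\ell]$ by $(\ell,\,q\bmod3)$. There are $N\le2r+3J$ colors. Distinct nodes of one color have disjoint lifetimes, so *the atoms of one color are orthonormal*.

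For every color $c$ and entry $i$, hashing defines an independent standard Gaussian sequence $\zeta^c_i$ on $(0,2^{J+1}]$. Section 4 shows how to access it without storage.

**Write:** Each atom $\phi$ of a node $B$ has its own NoiseSketch, with independent hash functions, for the vector

$$\mu_{\phi,i}=\frac{\sqrt N}{\sigma}\big\langle\phi,\Phi_B(g_i|_B)\big\rangle.$$

A write $g_{t,i}$ with $t\in B$ inserts $(\sqrt N/\sigma)\langle\phi,\Phi_B\mathbf 1_t\rangle g_{t,i}$. The sketch is sealed when $B$ ends, and we call its output $Z_\phi$. It is erased once reads have passed the lifetime of $B$.

**Read:** After round $t$, the answer for entry $i$ is

$$\hat z_{t,i}=A^tz_{0,i}+\frac\sigma{\sqrt N}\sum_c\Big[S_t(\zeta_i^c)+\sum_{\phi\text{ of color }c}\big(Z_{\phi,i}-\langle\phi,\zeta^c_i\rangle\big)S_t(\phi)\Big]. \tag{3}$$

Lemma 3.2 shows that only atoms whose lifetime contains $t$ contribute. Their sketches are sealed and still stored.

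### 3.5 Theoretical Analysis

#### 3.5.1 Accuracy of NoiseSketch

Fix $1\le k\le D$, $m_0,U_0\ge1$ and $\delta_0\in(0,1)$. Call a stream *admissible* if it has at most $m_0$ insertions, each of size at most $U_0$, and $\sum_i\min\{1,\mu_i^2\}\le k$ after every insertion.

**Lemma 3.1.** *Let $\Lambda_0=\lceil\ln(100Dm_0U_0/\delta_0)\rceil$. For every fixed admissible stream, the law of $Z$ is within total variation $\delta_0$ of $\mathcal N(\mu,\mathrm{Id})$. The sketch uses $O((k+\Lambda_0)\Lambda_0^3)$ bits and $O(\Lambda_0^3)$ time per operation.*

*Proof.* Use fixed-point counters of $O(\Lambda_0)$ bits that saturate on overflow. Round increments finely enough that each counter accumulates error at most $e^{-3\Lambda_0}/Q$. If all $|\gamma_{p,q,i}|\le3\Lambda_0$, all counter values are $e^{O(\Lambda_0)}$ and nothing overflows. This condition fails with probability at most $2DRQe^{-9\Lambda_0^2/2}\le\delta_0/4$.

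*Hot entries.* Consider one estimate from one Count-Sketch row. At most $k$ entries have magnitude at least one, and the probability of colliding with one of them is at most $1/32$. The other entries contribute an error of mean zero and variance at most $1/32$. By Chebyshev's inequality, the row errs by more than $1/2$ with probability at most $1/32+1/8$.

Taking medians and allowing for rounding, all estimates are within $1$ of the truth, except with probability $\delta_0/4$. Condition on Count-Sketch hash functions for which this holds.

The values $\mu_i$ and $x_i$ change only at insertions to $i$. So at all times a hot entry has $|\mu_i|\ge1$ and $|\mu_i-x_i|\le1$, and any other entry has $|\mu_i|<3$. In particular, no entry is refused. The final residual $\nu=\mu-x$ satisfies $\nu_i^2\le9$ and $\|\nu\|^2\le9k$.

*Buckets.* The energy $E_j=\sum_{h(i)=j}\nu_i^2$ is a sum of independent terms in $[0,9]$, with mean at most $9\Lambda_0$. Hence $\mathbb E e^{E_j/9}\le e^{(e-1)\Lambda_0}$. All buckets therefore have $E_j\le36\Lambda_0$, except with probability $De^{-2\Lambda_0}\le\delta_0/4$. Condition on such an $h$.

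*Selection.* Fix $j$ and $p$, and let $a$ be the restriction of $\nu/\sqrt R$ to bucket $j$. Then $\|a\|^2\le1/(8\Lambda_0)$. With exact counters, the query scans independent standard Gaussian vectors $\gamma$ and accepts each with probability $\min\{1,e^{\langle a,\gamma\rangle-1}\}$. The accepted vector has density proportional to

$$e^{-\|\gamma-a\|^2/2}\min\{1,e^{1-\langle a,\gamma\rangle}\}.$$

This is $\mathcal N(a,\mathrm{Id})$ conditioned on an event that can fail only if $\langle a,\gamma\rangle>1$. Under $\mathcal N(a,\mathrm{Id})$, that inner product has mean and variance $\|a\|^2$. It exceeds one with probability at most $\exp(-4\Lambda_0(7/8)^2)\le e^{-3\Lambda_0}$.

Each trial succeeds with probability at least $1/(2e)>1/6$, so all $Q$ trials fail with probability at most $e^{-3\Lambda_0}$. The acceptance probability is $1$-Lipschitz in the counter, so rounding changes some decision with probability at most $e^{-3\Lambda_0}$. Summed over $(j,p)$, these three errors are at most $3DRe^{-3\Lambda_0}\le\delta_0/4$.

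Different pairs $(j,p)$ use independent randomness. Finally, a sum of $R$ independent $\mathcal N(a,\mathrm{Id})$ vectors, divided by $\sqrt R$, has law $\mathcal N(\sqrt R\,a,\mathrm{Id})$. Adding $x$ proves the claim. The costs follow by counting counters. ∎

#### 3.5.2 Accuracy of Migration

**Lemma 3.2.** *For $u$ supported on $B$, we have $S_t(\Phi_Bu)=0$ whenever $t$ is outside the lifetime of $B$. For $u$ supported on $(0,2^J]$ and every $t\le T$,*

$$S_t(u)=\sum_{B\ne\mathrm{root}}S_t\big(\Phi_B(u|_B)\big).$$

*Proof.* Before the lifetime, the pulse is zero. From the end of $\pi(B)^+$ onwards, both $F_Bu$ and $F_{\pi(B)}u$ produce the state $S_t(u)$, so their difference produces zero.

For the second claim, summing $F_{B'}(u|_B)$ over the children $B$ of a block $B'$ gives $F_{B'}(u|_{B'})$. The sum of all pulses therefore telescopes to $u-F_{\mathrm{root}}u$. The last term is supported after round $2^J\ge T$. ∎

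The next lemma shows that postponing an input costs only a constant factor, at every time scale. Its first step is an elementary inequality of Turán's type [16].

**Lemma 3.3.** *Let $\kappa=2^{r^2+1}$. If $u$ is supported on a window $W\subseteq B$, then $\|F_Bu\|\le\kappa\|P_Wu\|$. Consequently, $\|\Phi_Bu\|\le2\kappa\|P_Wu\|$.*

*Proof.* For a leaf, $P_Wu=u$ because $b\neq0$. Now let $B$ be a block of length $\ell$, and let $B^+$ end at $t_2$. Since $F_Bu\in V_{B^+}$, there is a vector $c$ such that $(F_Bu)_t=y_{t_2-t}$ on $B^+$, where $y_j=c^\top A^jb$.

Cut $y_0,\dots,y_{2\ell-1}$ into consecutive segments $y^{(0)},\dots,y^{(2r-1)}$ of length $\ell/r$. The characteristic polynomial of $A^{\ell/r}$ has its roots in the closed unit disc. Its non-leading coefficients $\chi_0,\dots,\chi_{r-1}$ thus have absolute sum at most $2^r$. Cayley–Hamilton gives $y^{(j+r)}=-\sum_{s<r}\chi_sy^{(j+s)}$. By induction,

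$$\|y^{(r+j)}\|\le2^{r(j+1)}\max_{s<r}\|y^{(s)}\|.$$

Put $p_t=y_{t_2-t}$ for $t\le t_2$. Summing over $j<r$ yields

$$\|p|_B\|\le\kappa\|p|_{B^+}\|=\kappa\|F_Bu\|.$$

The restriction $p|_W$ lies in $V_W$, since a power of $A$ can be absorbed into $c$. Therefore

$$\|F_Bu\|^2=c^\top S_{t_2}(F_Bu)=c^\top S_{t_2}(u)=\langle p|_W,P_Wu\rangle\le\kappa\|F_Bu\|\,\|P_Wu\|.$$

This proves the first bound. Apply it to $B$ and $\pi(B)$ to obtain the second. ∎

#### 3.5.3 Fidelity and Optimality of DECAF

**Theorem 3.4 (simulation).** *Fix a stable linear optimizer, $K,U\ge1$ and $\delta\in(0,1/2]$. Put $\Lambda=\log_2(DTU/\delta)$. In the model of Section 2, DECAF uses $O(K\Lambda^5)$ bits and $O(\Lambda^4)$ worst-case time per entry read or written. For every trainer, its error is at most*

$$\delta+\Pr[\text{the uncompressed run is not }(K,U)\text{-bounded}].$$

*Proof.* Give every sketch the parameters

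$$k=\min\{D,\lceil8\kappa^2NK\rceil\},\quad m_0=DT,\quad U_0=2\kappa\sqrt N\,U,\quad\delta_0=\delta/(3T).$$

*Step 1: bounded runs give admissible streams.* Let $\phi$ be an atom of $B=(t_0,t_1]$. At any moment of a round $t\in B$, entry $i$ has received the updates of a window $W_i$, equal to $(t_0,t-1]$ or $(t_0,t]$. By Lemma 3.3, its current value in the sketch satisfies

$$\mu_{\phi,i}^2\le4\kappa^2N\|P_{W_i}g_i\|^2/\sigma^2.$$

Giving the empty window load zero, we obtain

$$\sum_i\min\{1,\mu_{\phi,i}^2\}\le4\kappa^2N\big(I((t_0,t-1])+I((t_0,t])\big)\le8\kappa^2NK.$$

The sum is also at most $D$. Lemma 3.3 applied to $\mathbf 1_t$ bounds every insertion by $U_0$.

*Step 2: perfect sketches give the uncompressed law.* Define a hybrid table that uses (3) with $Z_\phi=\mu_\phi+\eta_\phi$. The $\eta_\phi$ are independent standard Gaussian vectors, drawn in advance. Put

$$\xi'_i=\frac1{\sqrt N}\sum_c\Big[\zeta_i^c+\sum_{\phi\text{ of color }c}\big(\eta_{\phi,i}-\langle\phi,\zeta_i^c\rangle\big)\phi\Big].$$

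Each bracket replaces some orthonormal coordinates of a standard Gaussian vector by fresh standard Gaussians. It is therefore again standard Gaussian. The brackets are independent, so $\xi'$ has the law of $\xi$. It is also independent of the trainer's coins, since the atoms do not depend on the updates.

The atoms of $B$ form an orthonormal basis of the range of $\Phi_B$. Lemma 3.2 thus gives, for every realized update sequence and every $t\le T$,

$$\frac\sigma{\sqrt N}\sum_\phi\mu_{\phi,i}S_t(\phi)=S_t(g_i).$$

Substituting into (3) yields $\hat z_{t,i}=A^tz_{0,i}+S_t(g_i+\sigma\xi'_i)$. This is recursion (1) driven by $\xi'$. The identity holds path by path, so the hybrid and uncompressed transcripts have the same law even for an adaptive trainer.

*Step 3: coupling.* Run DECAF and the hybrid with the same trainer coins and the same $\zeta$. Consider the atoms in order of sealing. At most $T$ leaves and $2T/r$ blocks end by round $T$, so at most $3T$ atoms are sealed.

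Suppose that all outputs sealed before $\phi$ agree in the two runs. The stream sent to $\phi$ is a function of these outputs, of $\zeta$, and of the trainer's coins. It is thus the same in both runs. It is independent of the hash functions of $\phi$, because no earlier answer used that sketch. If it is admissible, Lemma 3.1 lets us couple the two values of $Z_\phi$ with conditional failure probability at most $\delta_0$.

Hence the probability that the first disagreement occurs at an admissible stream is at most $3T\delta_0=\delta$. If it occurs at an inadmissible stream, then by Step 1 the hybrid run is not $(K,U)$-bounded. Without a disagreement, the transcripts coincide. Step 2 now gives the error bound.

*Step 4: costs.* At any time, $O(1)$ nodes per level are being written or are within their lifetimes. So $O(\Lambda)$ sketches are stored, each with $k=O(K\Lambda)$ and $\Lambda_0=O(\Lambda)$. Lemma 3.1 gives $O(K\Lambda^5)$ bits and $O(\Lambda^4)$ time. Section 4 performs the remaining computations within these bounds. ∎

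We now show that the load is also necessary. Given a fixed trace $g$ and signs $\varepsilon\in\{\pm1\}^D$, let $g^\varepsilon_{t,i}=\varepsilon_ig_{t,i}$. All these traces have the same loads. Some such family is needed in a lower bound, since one trace could be built into the table.

**Theorem 3.5 (lower bound on every trace).** *Fix any trace $g$ and any window $W=(t_0,t_1]$. Consider the trainers that write $g^\varepsilon$ and read all states after rounds $t_0$ and $t_1$. If an $M$-bit table has error at most $1/4$ for each of them, then*

$$M\ge I(W)/12-5.$$

*This holds without any limit on running time.*

*Proof.* Write $I=I(W)$. We may assume $I\ge50$, as the claim is otherwise trivial. Put $\mu_i=\|P_Wg_i\|/\sigma$ and $w_i=\min\{1,\mu_i\}$, so that $\sum_iw_i^2=I$.

Choose a unit vector in $V_W$ whose inner product with $g_i$ is $\sigma\mu_i$, and let $c_i\in\mathbb R^r$ represent it. From the answers, compute

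$$y_i=c_i^\top\big(z_{t_1,i}-A^{|W|}z_{t_0,i}\big)/\sigma,\qquad X=\sum_iw_i\varepsilon_i\operatorname{sign}(y_i).$$

For the uncompressed table, the $y_i$ are independent with laws $\mathcal N(\varepsilon_i\mu_i,1)$. The function $\mu\mapsto\Pr[|\mathcal N(0,1)|\le\mu]$ is concave and exceeds $2/3$ at $\mu=1$. Thus $\mathbb EX\ge2I/3$, and Hoeffding's inequality gives

$$\Pr[X\ge I/2]\ge1-e^{-I/72}\ge1/2. \tag{4}$$

For the compressed table, draw $\varepsilon$ uniformly and fix all the table's randomness. The answers in each reading sweep are determined by the memory at its start. So $y$ ranges over a set of at most $2^{2M}$ vectors, and this set does not depend on $\varepsilon$. For each fixed $y$, Hoeffding's inequality gives $\Pr_\varepsilon[X\ge I/2]\le e^{-I/8}$.

By (4) and the error assumption, $2^{2M}e^{-I/8}\ge1/4$. Hence $M\ge I/(16\ln2)-1$, which implies the claim. ∎

**Discussion:** The two theorems identify the required memory with $\max_WI(W)$, up to polylogarithmic factors. It is a maximum over windows, so the cost of individual steps does not accumulate. They also show that the noise is essential. As $\sigma\to0$ on a fixed trace, $I(W)$ tends to the number of entries on which the updates in $W$ have a nonzero net effect.

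**Corollary 3.6 (exponential separations).** *Take plain SGD with $z_0=0$, $D=T\ge400$ and $g_t=20\sigma\varepsilon_t\mathbf 1_t$. Let the trainer read every entry after every round. DECAF has error $\delta$ with $O(\log^5(T/\delta))$ bits. In contrast, consider any table with error at most $1/4$ for all $\varepsilon$.*

1. *If its final answers always differ in at most $k$ entries from a default vector independent of $\varepsilon$, then $k>2\sqrt T$.*
2. *If its final memory and hash functions determine all its past answers, then $M\ge T/12-5$.*

*Proof.* By (2), a window of length $\ell$ has load $\min\{\ell,400\}$. Theorem 3.4 gives the upper bound.

For (1), draw $\varepsilon$ uniformly and use the statistic $X$ for $W=(0,T]$. Here $w_i=20/\sqrt T$ and $I=400$. By (4), the uncompressed table has $X\ge200$ with probability above $0.99$. The default vector has $X\ge100$ with probability at most $e^{-12.5}$. Changing at most $2\sqrt T$ entries changes $X$ by at most $80$, which cannot close this gap.

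For (2), use $y_t=(\theta_{t,t}-\theta_{t-1,t})/\sigma$. In the uncompressed table these are independent with laws $\mathcal N(20\varepsilon_t,1)$. Repeat the proof of Theorem 3.5 with $w_t=1$, $I=T$, and at most $2^M$ possible vectors $y$. ∎

#### 3.5.4 Load of Training Runs

**Corollary 3.7 (Langevin dynamics).** *Let $0<\alpha\lambda\le1$, and consider*

$$\theta_t=(1-\alpha\lambda)\theta_{t-1}-\alpha G_t+\sqrt{2\alpha/\beta}\,\xi_t,$$

*where the $G_t$ are chosen adaptively and $\|G_t\|\le G$. DECAF simulates this process with error $\delta$ in $O((1+\beta G^2/\lambda)\Lambda^5)$ bits, where $U=1+G\sqrt{\alpha\beta}$. If $D\ge\beta G^2/\lambda$ and $T\ge1/(\alpha\lambda)$, then error $1/4$ requires $\beta G^2/(48\lambda)-5$ bits, already for linear losses.*

*Proof.* Put $\rho=1-\alpha\lambda$. For a window of length $\ell$, the triangle inequality gives

$$I(W)\le\frac{\alpha^2G^2}{2\alpha/\beta}\cdot\frac{(\sum_{j<\ell}\rho^j)^2}{\sum_{j<\ell}\rho^{2j}}=\frac{\beta G^2}{2\lambda}\cdot\frac{(1+\rho)(1-\rho^\ell)}{1+\rho^\ell}\le\frac{\beta G^2}\lambda.$$

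Apply Theorem 3.4. For a constant gradient with entries $\pm G/\sqrt D$, no term of the load exceeds its cap, and the first inequality is an equality. At $\ell=T$ we have $\rho^T\le1/e$, so the load is at least $\beta G^2/(4\lambda)$. Apply Theorem 3.5. ∎

The load can also be bounded by CAFE's importance score. Let $a_v(W)$ be the sum over $W$ of the Euclidean norms of the updates to row $v$. For plain SGD, (2) and the triangle inequality give

$$I(W)\le\sum_{v=1}^n\min\Big\{d,\frac{a_v(W)^2}{\sigma^2|W|}\Big\}. \tag{5}$$

A hot feature costs a full row, and the cost of a cold feature falls quadratically with its score.

**Corollary 3.8 (Zipfian features).** *Consider plain SGD in which each round updates at most $s$ rows, each by a vector of norm at most $\sigma\sqrt d$. Suppose that, given the past, row $v$ is updated with probability at most $p_v=Cv^{-z}$, where $z>1/2$. With probability at least $1-\delta$,*

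$$\max_WI(W)=O_{C,z}\big(dT^{1/(2z)}\big)+4sd\ln(nT^2/\delta).$$

*Proof.* Put $x=\ln(nT^2/\delta)$. Let $n_v$ count the updates to row $v$ in a window of length $\ell$. Since $\mathbb E2^{n_v}\le e^{\ell p_v}$, we have $n_v\le2\ell p_v+2x$ for all rows and windows, except with probability $\delta$.

On this event, either $n_v\le4x$ or $n_v\le4\ell p_v$. So $n_v^2\le16\ell^2p_v^2+4xn_v$. Using (5) and $\sum_vn_v\le s\ell$,

$$I(W)\le d\sum_v\min\{1,16Tp_v^2\}+4sdx.$$

Split the sum at $v=T^{1/(2z)}$ to finish. ∎

**Discussion:** An independent Zipf stream with $z>1$ over a large vocabulary touches $\Theta(T^{1/z})$ features. At this noise level, DECAF needs memory for roughly the square root of that number of rows.

#### 3.5.5 Convergence Analysis without Deviation

We return to the non-convex problem studied in [1]. Let $f=\mathbb E_jf_j$, and keep all parameters of the model in the table.

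**Assumptions.**

1. Each $\nabla f_j$ is $L$-Lipschitz.
2. Each $f_j$ depends on a fixed set of at most $m$ entries.
3. $\|\nabla f_j\|\le G$ everywhere.
4. $f(\theta_0)-\inf f\le\Delta$.

In a DLRM, $m$ counts the rows used by one example, times $d$, plus the dense parameters. It does not depend on $n$. The third assumption is stronger than the moment bound in [1].

**Theorem 3.9.** *Let $\alpha\le1/L$ and $\delta\in(0,1)$. Put*

$$\sigma=\frac{\alpha G}{\sqrt m},\qquad x=\ln\frac{16T^2}\delta,\qquad\Gamma=\frac{2\Delta}{\alpha G^2}+6\alpha LT+12x.$$

*Run plain noisy SGD, with $g_t=-\alpha\nabla f_{j_t}(\theta_{t-1})$ and independent examples $j_t$, on DECAF with $K=4m\Gamma$, $U=\sqrt m$ and error parameter $\delta/2$. With probability at least $1-\delta$,*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(\theta_t)\|^2\le\frac{2\Delta}{\alpha T}+6\alpha LG^2+\frac{12G^2x}T.$$

*Proof.* We first analyze the uncompressed run. Let $H$ be diagonal, with $H_{ii}$ equal to $L$ times the probability that $f_j$ depends on entry $i$. Then $\|H\|\le L$ and $\operatorname{tr}H\le Lm$. Averaging the smoothness inequalities gives

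$$f(\theta+v)\le f(\theta)+\langle\nabla f(\theta),v\rangle+\tfrac12v^\top Hv.$$

Write $\nabla_t=\nabla f(\theta_{t-1})$, $e_t=\nabla f_{j_t}(\theta_{t-1})-\nabla_t$ and $E=\sum_{t\le T}\|\nabla_t\|^2$. Summing over rounds,

$$\alpha E\le\Delta+\sum_t\langle\nabla_t,\sigma\xi_t-\alpha e_t\rangle+\alpha^2LG^2T+\sigma^2\sum_t\xi_t^\top H\xi_t.$$

Given the past, the $t$-th inner product is centered and sub-Gaussian with variance proxy $2\alpha^2G^2\|\nabla_t\|^2$. The exponential supermartingale with parameter $1/(2\alpha G^2)$ bounds their sum by $\alpha E/2+2\alpha G^2x$, except with probability $e^{-x}$.

Also $\mathbb E\exp(\xi_t^\top H\xi_t/(4L))\le e^{m/2}$. So $\sum_t\xi_t^\top H\xi_t\le2LmT+4Lx$, except with probability $e^{-x}$. Substituting both bounds and using $\alpha L\le1$ gives $E\le G^2\Gamma$, which is the claimed inequality.

To bound the load, we use Pinelis's inequality [17]. It states that a Hilbert-space martingale starting at zero, with $\ell$ increments of norm at most $c$, ends with norm at least $y$ with probability at most $2e^{-y^2/(2\ell c^2)}$. Since $\|e_t\|\le2G$, all windows satisfy $\|\sum_{t\in W}e_t\|^2\le8G^2x|W|$, except with probability $2T^2e^{-x}$. By (2) and Cauchy–Schwarz,

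$$I(W)\le\frac m{G^2|W|}\Big\|\sum_{t\in W}(\nabla_t+e_t)\Big\|^2\le2m(\Gamma+8x)\le K.$$

Moreover, $|g_{t,i}|\le\alpha G=U\sigma$. Thus the uncompressed run is $(K,U)$-bounded and satisfies the claim, except with probability $4T^2e^{-x}=\delta/4$.

Reads do not change DECAF's memory, so we may let the trainer read every $\theta_t$ in full. Theorem 3.4 transfers the claim to DECAF with additional failure probability $3\delta/4$. ∎

For $T\ge L\Delta/G^2$, take $\alpha=\sqrt{\Delta/(LG^2T)}$. The bound becomes $8G\sqrt{L\Delta/T}+12G^2x/T$, and the memory is $\tilde O\big(m(1+\sqrt{L\Delta T}/G)\big)$ bits. The gradient in this bound is that of the full, uncompressed objective.

## 4 Implementation

This section completes the cost analysis of Theorem 3.4.

**Atoms:** Let $\Sigma_\ell=\sum_{j<\ell}A^jbb^\top(A^\top)^j$. The identity $\Sigma_{\ell+\ell'}=\Sigma_\ell+A^\ell\Sigma_{\ell'}(A^\top)^\ell$ lets us compute any required $A^\ell$ and $\Sigma_\ell$ in $O(\Lambda)$ time.

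Represent an element of $V_W$ by its vector $c\in\mathbb R^r$. If $B$ has length $\ell$ and $B^+$ ends at $t_2$, then $F_Bu$ is represented by $\Sigma_\ell^\dagger S_{t_2}(u)$, where $\dagger$ denotes the pseudoinverse. Every pulse is a sum of two such elements on dyadic intervals, counting single rounds as dyadic.

Inner products of these elements, and the states they produce, are products of the matrices above. Applying Gram–Schmidt to the image under $\Phi_B$ of a spanning set of $V_B$ gives the atoms. Thus atoms, insertion weights and the values $S_t(\phi)$ can be recomputed in $O(\Lambda)$ time per node.

**Background noise:** Fix a color and an entry, and let $\zeta$ be the corresponding sequence. For a dyadic interval $W$ ending at $t$, put $Y_W=S_t(\zeta|_W)$. Its halves $W_1,W_2$ satisfy $Y_W=A^{|W|/2}Y_{W_1}+Y_{W_2}$, where $Y_{W_1}$ and $Y_{W_2}$ are independent $\mathcal N(0,\Sigma_{|W|/2})$ vectors.

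Generate the value for $(0,2^{J+1}]$ by hashing. Then generate each pair of children from its Gaussian conditional law given the parent, using hash values keyed by that parent. This produces the correct joint law, because intervals that are not below $W$ depend on $\zeta|_W$ only through $Y_W$. The procedure is Lévy's construction, used as in the virtual Brownian tree [18].

Each $Y_W$ takes one descent of the tree. The state $S_t(\zeta)$ is a linear function of $O(\Lambda)$ such values, and $\langle\phi,\zeta\rangle$ is a linear function of two. All colors together cost $O(\Lambda^3)$ time per read.

**Memory management:** Each level reuses a constant number of sketch slots in rotation. Every counter carries the $O(\Lambda)$-bit name of the atom that last wrote it, and is treated as zero if that name is stale. A stale search tree is emptied by resetting its root and allocator. No operation has to clear a whole sketch.

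## 5 Related Work

### 5.1 Embedding Compression

CAFE [1] supplies the problem studied here, together with the design of exclusive hot storage and shared cold storage. The active-set sketch of Tai et al. [5] uses a similar division for linear classifiers. Regenerating unstored parameters from a seed appears in DropBack [8]. These methods aim at good predictions. They do not aim to preserve the law of training.

### 5.2 Channel Simulation

Harsha et al. [9] use shared randomness to communicate a sample at a cost close to its information content. Havasi et al. [10] apply this idea to trained weights. The closest earlier guarantee is that of Hegazy et al. [12], whose compression error supplies exactly the Gaussian noise of a Langevin step. They reduce communication, while the iterate itself is stored in full.

Seed logs [13] and requential coding [14] describe a model through its training history. Theorem 3.4 shows that, with Gaussian update noise, forgotten history need not be paid for. It does not address the sample-based scheme of [14] itself. We know of no earlier characterization of the working memory needed to simulate an adaptive noisy training trajectory.

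### 5.3 Sketching Algorithm

Keeping logarithmically many noisy summaries on dyadic intervals is the idea of the binary tree mechanism [19, 20]. There the noise of a summary disappears when it is replaced, so the output does not have the law (1). The pulses of Section 3.3 let us erase summaries while preserving that law.

Our coupling uses the principle behind sketch switching [21]: a sketch receives no input after its answers are revealed. Gribelyuk et al. [22] obtain robust estimates of second moments and heavy hitters under insertions and deletions. Their guarantees concern approximation error, whereas ours concerns the joint law of all answers. The goal of imitating a large random object through queries follows Goldreich, Goldwasser and Nussboim [23].

## 6 Conclusion

For stable linear optimizers with Gaussian update noise, the memory needed to reproduce uncompressed training is the largest load of a time window, up to polylogarithmic factors. Given a bound on that load, DECAF attains it with polylogarithmic time per operation, for arbitrary networks and adaptive data.

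Several questions remain. We assume ideal hashing and exact arithmetic, and a pseudorandom implementation could offer only computational indistinguishability. The logarithmic overhead is too large for us to claim a practical gain over CAFE. Optimizers with nonlinear state, such as Adam, are not covered.
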